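# The dimension of regression games

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear regression with $n$ groups of regressors defines a TU game, in which the worth of a coalition is the variance it explains. We characterize these games exactly and ask how large a generating model must be. We show that an open set of monotone games needs $3^{n/2}/n^{O(1)}$ linearly independent regressors, exponentially more than the $2^{n/2}$ suggested by counting parameters. The exponent is exact when regressors may also be attached to sets of players (interaction terms). It is also exact for the effective dimension of the fitted values in models without such terms. For the number of regressors in models without interaction terms we do not determine the exponent. We show that $O(1.95^n)$ of them generate any strictly monotone game, and that $O(1.71^n)$ generate any strict monotone ranking of the coalitions.

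**Keywords** TU game · Regression game · Linear regression model · Gram dimension · Sample size

## 1 Introduction

Take a linear regression whose regressors are divided into $n$ groups, and record how much variance each of the $2^n$ sets of groups explains. The Shapley decomposition of $R^2$ is computed from this table alone. The entries cannot decrease when a group is added. What else must the table satisfy, and how large must a model be before it can produce every admissible table?

Pintér (2011) called these tables regression games. He proved that their class lies strictly between the interior of the cone of monotone games and the cone itself. He then used the first inclusion to carry Young (1985)'s axiomatization of the Shapley value over to regression. He did not identify the class, and he put no bound on the size of the groups.

*Our first result* identifies the class. A monotone game is a regression game if and only if two players who separately add nothing to a coalition also add nothing together (Theorem 1).

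*Our main result* concerns the rank of the model, that is, the number of linearly independent regressors. Up to one degree of freedom for the intercept, this is the number of observations needed. A model of rank $m$ has at most $nm^2+m$ parameters and a game has $2^n-1$, which suggests a rank of about $2^{n/2}$. This guess is wrong by an exponential factor: an open set of regression games needs rank $3^{n/2}/n^{O(1)}$.

The bound holds even if we allow interaction terms, by which we mean arbitrary regressors that enter only when several players are all present. With such terms, rank $\sqrt2\cdot3^{n/2}$ suffices for every monotone game, so the exponent is exact (Theorem 2). In Pintér's own models, $3^{n/2}$ is likewise the worst-case effective dimension of the fitted values, up to a polynomial factor (Corollary 1). The relevant count is that of the $3^n$ pairs of nested submodels.

*Our third result* gives upper bounds without interaction terms. Rank $O(1.95^n)$ suffices for every strictly monotone game, and rank $O(1.71^n)$ for every strict monotone ranking of the coalitions (Theorem 3). Since $1.71<\sqrt3$, prescribing the values of the submodels is exponentially harder than prescribing their order.

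For the use of the Shapley value in regression see Chevan and Sutherland (1991), Grömping (2007), Huettner and Sunder (2012) and Acemoglu et al (2026). Apart from Pintér's paper, the closest work concerns classification. Cover and Van Campenhout (1977) asked which orderings of the subsets of measurements can occur, and Van Campenhout (1980) asked which error probabilities can. For generating all strictly monotone games, we know of no earlier lower bound beyond the parameter count, and of no upper bound $c^n$ with $c<2$.

Several of our tools come from elsewhere. The condition in Theorem 1 is the composition property of Gaussian conditional independence, and a form of the locality axiom of Sharir and Welzl (1992). The upper bound in Theorem 2 is a direct application of Barvinok (1995) and Pataki (1998).

The least rank with interaction terms is a Gram dimension in the sense of Laurent and Varvitsiotis (2014). Forcing vectors to coincide, so as to contract a graph to a complete one, is a familiar device in that theory. The difficulty here is that all $3^n$ prescribed inner products must come from a single monotone game. Section 4 uses monotone span programs (Karchmer and Wigderson, 1993) and the two-block splitting of Gay et al (2015) and Liu and Vaikuntanathan (2018).

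Section 2 characterizes regression games, Section 3 proves the main result, and Section 4 gives the upper bounds without interaction terms.

## 2 Regression games

Notation: $N=\{1,\dots,n\}$ is the player set, $\mathcal P(N)$ is the set of its subsets, and $\mathrm{Lin}$ denotes linear span. A game is a function $v:\mathcal P(N)\to\mathbb R$ with $v(\emptyset)=0$. It is monotone if $S\subseteq T$ implies $v(S)\le v(T)$, and strictly monotone if the inequality is strict for $S\ne T$. The strictly monotone games form the interior of the cone $\mathrm{Mon}^N$ of monotone games. Constants in $O(\cdot)$ are absolute.

**Definition 1** A *model* consists of a Euclidean space $H$, a vector $\eta\in H$ and subspaces $V_S$, $S\subseteq N$, such that $V_\emptyset=\{0\}$ and $V_S\subseteq V_T$ whenever $S\subseteq T$. Its *rank* is $\dim V_N$. The *fit* $y_S$ is the orthogonal projection of $\eta$ onto $V_S$, and the model *generates* the game $v(S)=\|y_S\|^2$. The model is *ordinary* if $V_S=\sum_{i\in S}V_i$ for all $S$, where $V_i=V_{\{i\}}$.

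Think of $H$ as a space of centered random variables with covariance as inner product, and of $V_i$ as the span of the regressors of player $i$. The games generated by ordinary models are then exactly the regression games of Pintér (2011, Definition 4). We denote their class by $\mathcal G_R^N$.

A general model arises when each regressor is attached to a non-empty set of players and is available to the coalitions containing that set. We do not require these interaction terms to be products of other regressors.

**Definition 2** Let $d(v)$ be the least rank of a model generating $v$. For $v\in\mathcal G_R^N$, let $D(v)$ be the least rank of an ordinary model generating $v$.

Clearly $d(v)\le D(v)$. An ordinary model of rank $m$ can be written with at most $nm$ non-zero regressors. Replacing $\eta$ by $y_N$ does not change the game. Hence, with an intercept, $d(v)+1$ and $D(v)+1$ are the least numbers of observations that produce $v$ in the two kinds of model.

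Scaling $\eta$ and taking orthogonal sums of models shows that $d$ and $D$ are subadditive and invariant under multiplication by a positive number.

**Definition 3** Vectors $\eta$ and $y_S$, $S\subseteq N$, form a *fit system* for $v$ if
$$\langle y_S,y_T\rangle=\langle y_S,\eta\rangle=v(S)\qquad\text{for all }S\subseteq T.\tag{1}$$
Its *residuals* are $e_T=\eta-y_T$.

In a fit system $y_\emptyset=0$, and $y_S\perp e_T$ for $S\subseteq T$.

**Lemma 1** *The explained variable and the fits of a model form a fit system. Every fit system comes from a model of rank $\dim\mathrm{Lin}\{y_S:S\subseteq N\}$. In a fit system, $S\subseteq T$ and $v(S)=v(T)$ imply $y_S=y_T$.*

*Proof* The first claim follows from $y_S\in V_S\subseteq V_T$. For the second, put $V_T=\mathrm{Lin}\{y_S:S\subseteq T\}$. Then $y_T\in V_T$ and $e_T\perp V_T$. For the third, (1) gives $\|y_T-y_S\|^2=v(T)-v(S)$. ∎

**Definition 4** A monotone game $v$ is *local* if, for all $S\subseteq N$ and $i,j\in N$,
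$$v(S\cup\{i\})=v(S\cup\{j\})=v(S)\quad\Longrightarrow\quad v(S\cup\{i,j\})=v(S).$$

**Example 1** Every strictly monotone game is local. A unanimity game on two or more players is not local, although a single interaction term generates it.

**Theorem 1** *A game is a regression game if and only if it is monotone and local. In that case $D(v)<2^n$.*

We prepare the proof with three lemmata, in which $v$ is monotone and local. Put $\overline S=\{i\in N:v(S\cup\{i\})=v(S)\}$, and call $C$ *closed* if $\overline C=C$.

**Lemma 2** *We have $v(\overline S)=v(S)$. If $S\subseteq T$ and $v(S)=v(T)$, then $\overline S=\overline T$. In particular, $\overline S$ is closed.*

*Proof* We show $v(S\cup I)=v(S)$ for $I\subseteq\overline S$ by induction on $|I|$. This is clear for $|I|\le1$. Otherwise take distinct $i,j\in I$ and apply locality to $S\cup(I\setminus\{i,j\})$.

Now let $S\subseteq T$ have equal worth. Monotonicity gives $T\subseteq\overline S$. If $i\in\overline S$, then $v(T\cup\{i\})\le v(\overline S)=v(T)$, so $i\in\overline T$. If $i\in\overline T$, then $v(S\cup\{i\})\le v(T\cup\{i\})=v(S)$, so $i\in\overline S$. ∎

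**Lemma 3** *Suppose that in a fit system for $v$ the residuals $e_C$ of the closed sets are linearly independent. Then the system comes from an ordinary model of rank less than $2^n$.*

*Proof* By Lemmata 1 and 2, $e_S=e_{\overline S}$. Hence $H=\mathrm{Lin}\{e_C:C\text{ closed}\}$ contains $\eta=e_\emptyset$ and every $y_S$. Let $(u_C)$ be the basis of $H$ dual to $(e_C)$, and put $V_i=\mathrm{Lin}\{u_C:i\notin C\}$. Then
$$\sum_{i\in S}V_i=\mathrm{Lin}\{u_C:S\not\subseteq C\}=\{e_C:C\supseteq S\}^\perp.$$
This space contains $y_S$ and is orthogonal to $e_S=e_{\overline S}$, so $y_S$ is the fit of $S$. The rank is the number of closed sets other than $N$. ∎

**Lemma 4** *There is a fit system for $v$ in which the residuals of the closed sets are linearly independent.*

*Proof* Let $0=t_0<\dots<t_p$ be the values of $v$, and put $t_{p+1}=t_p+1$. Let $\mathcal C_l$ be the family of closed sets of worth $t_l$. By Lemma 2, $\mathcal C_0=\{\overline\emptyset\}$.

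Choose $\delta>0$ with $2^n\delta<t_{l+1}-t_l$ for all $l$. Take orthonormal vectors $a_C$ ($C$ closed) and $b_0,\dots,b_p$. Define $w_1=\sqrt{t_1-\delta}\,b_0$ and
$$w_{l+1}=w_l+\sqrt\delta\sum_{C\in\mathcal C_l}a_C+\sqrt{t_{l+1}-t_l-|\mathcal C_l|\delta}\;b_l\qquad(1\le l\le p).$$
Then $\|w_l\|^2=t_l-\delta$. Put $y_{\overline\emptyset}=0$, and $y_C=w_l+\sqrt\delta\,a_C$ for $C\in\mathcal C_l$, $l\ge1$. Finally put $y_S=y_{\overline S}$ and $\eta=w_{p+1}$.

We have $\|y_C\|^2=v(C)$. The vector $\eta$, and every $y_{C'}$ of higher worth, agrees with $y_C$ in all coordinates where $y_C$ is non-zero. If $S\subseteq T$, then either $\overline S=\overline T$ or $v(S)<v(T)$. Thus (1) holds.

List the $y_C$, $C\ne\overline\emptyset$, by increasing worth, and put $\eta$ last. Each has a coordinate, $a_C$ or $b_p$, that no earlier one has. So they are linearly independent, and hence so are the vectors $\eta-y_C$, $C$ closed. ∎

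*Proof (of Theorem 1)* Sufficiency follows from Lemmata 3 and 4. Conversely, the game of an ordinary model is monotone. If $v(S\cup\{i\})=v(S)$, then $e_S=e_{S\cup\{i\}}$ is orthogonal to $V_i$. If the same holds for $j$, then $e_S\perp V_S+V_i+V_j$, so $y_{S\cup\{i,j\}}=y_S$. ∎

## 3 The dimension

In this section we prove the main result.

**Theorem 2** *There is a constant $C$ such that for every $n\ge2$:*

1. *every monotone game satisfies $d(v)\le\sqrt2\cdot3^{n/2}$;*
2. *on a non-empty open set of strictly monotone games, $D(v)\ge d(v)\ge3^{n/2}/n^C$.*

The next example shows that counting parameters gives no exponential lower bound on $d$.

**Example 2** Choose any $\theta(S)\in[0,1]$ for $S\ne\emptyset$. For each $l=1,\dots,n$ take a model in $\mathbb R^2$ with $\|\eta\|=1$. Let $V_S$ be zero for $|S|<l$ and the plane for $|S|>l$. For $|S|=l$ let it be a line with $\|y_S\|^2=\theta(S)$. The sum of these models generates $v(S)=|S|-1+\theta(S)$. So $d(v)\le2n$ on a full-dimensional cube of games.

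For the lower bound we build a game in which certain fits must have the non-singular Gram matrix $(\min\{a,b\})_{a,b\le m}$, with $m$ close to $3^{n/2}$. For every $a<b$ we provide two nested coalitions of worths $a$ and $b$, which fixes one inner product. We then join the chosen coalitions of equal worth by paths of inclusions along which the worth is constant. By Lemma 1, their fits coincide.

The first lemma shows that a logarithmic number of extra players keeps all these requirements compatible with monotonicity. It uses cover-free families (Kautz and Singleton, 1964) and the checksum of Graham and Sloane (1980). From now on $p\ge2$, and we identify $\mathbb F_2^p$ with the subsets of $\{1,\dots,p\}$.

**Lemma 5** *Let $\kappa_\lambda$, $\lambda\in\Lambda$, be a non-empty finite family of maps from $\mathbb F_2^p$ to the positive integers. There is a monotone game with $p+O(\log(p|\Lambda|))$ players such that every fit system for it contains fits $y(\lambda,x)$, $\lambda\in\Lambda$, $x\in\mathbb F_2^p$, with the following properties.*

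(a) *$\|y(\lambda,x)\|^2=\kappa_\lambda(x)$.*

(b) *If $x$ and $z$ differ in at most one coordinate and $\kappa_\lambda(x)=\kappa_\mu(z)$, then $y(\lambda,x)=y(\mu,z)$.*

(c) *If $x\subseteq z$, and $\kappa_\lambda(u)\le\kappa_\mu(z)$ for all $u\subseteq z$, then $\langle y(\lambda,x),y(\mu,z)\rangle=\kappa_\lambda(x)$.*

*Proof* Call $\tau(\lambda,x)=(\lambda,|x|,\sum_{i\in x}i)$ the *type* of $(\lambda,x)$. The number $M$ of types satisfies $3\le M\le|\Lambda|(p+1)(p^2+1)$.

Add $\ell=\lceil14\log_2M\rceil$ new players. For each type $\tau$ choose a set $W_\tau$ of new players, including each player independently with probability $1/3$. If $\tau\notin\{\sigma,\sigma'\}$, then $W_\tau\subseteq W_\sigma\cup W_{\sigma'}$ has probability at most $(23/27)^\ell$. Since $M^3(23/27)^\ell<1$, we can fix the sets so that no such inclusion holds. In particular, they are non-empty.

Put $S(\lambda,x)=x\cup W_{\tau(\lambda,x)}$ and
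$$v(S)=\max\{\kappa_\lambda(x):S(\lambda,x)\subseteq S\},$$
where the empty maximum is $0$. This is a monotone game. Let $y(\lambda,x)=y_{S(\lambda,x)}$.

Let $x\subseteq z$ and $U=S(\lambda,x)\cup S(\mu,z)$. Suppose $S(\nu,u)\subseteq U$. Then $u\subseteq z$, and $(\nu,u)$ has the type of $(\mu,z)$ or of $(\lambda,x)$.

- In the first case $|u|=|z|$, so $(\nu,u)=(\mu,z)$.
- In the second case $\nu=\lambda$. If moreover $|z\setminus x|\le1$, then $u=x$, because a subset of $z$ missing at most one element is determined by its size and its sum.

Taking $(\lambda,x)=(\mu,z)$ gives $v(S(\mu,z))=\kappa_\mu(z)$, which is (a).

In (b) we may assume $x\subseteq z$. Then $v(U)=\kappa_\lambda(x)=\kappa_\mu(z)$, so both fits equal $y_U$ by Lemma 1.

In (c) we get $v(U)=\kappa_\mu(z)$, so $y(\mu,z)=y_U$. Now apply (1) to $S(\lambda,x)\subseteq U$. ∎

Next we spread the $3^p$ nested pairs over all pairs of worths. Put $k=\lfloor p\log_2\sqrt3\rfloor$, so that $1\le k\le p$ and $4^k\le3^p$. We read the elements of $\mathbb F_2^k$ as the integers $0,\dots,2^k-1$, with the first digit most significant.

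**Lemma 6** *There is a family of at most $5p^2$ pairs $(c,c')$ of affine maps $\mathbb F_2^p\to\mathbb F_2^k$ such that*

(a) *$c(x)<c'(z)$ for every pair and all $x\subseteq z$;*

(b) *for all $0\le a<b<2^k$ there are a pair and sets $x\subseteq z$ with $c(x)=a$ and $c'(z)=b$.*

*Proof* Fix $t\in\{1,\dots,k\}$, and put $q=p-t+1$ and $l=k-t$. Then $4^l\le3^q$. For affine maps $g,g':\mathbb F_2^q\to\mathbb F_2^l$ let
$$c(x)=(x_1,\dots,x_{t-1},0,g(x_t,\dots,x_p)),$$
$$c'(z)=(z_1,\dots,z_{t-1},1,g'(z_t,\dots,z_p)).$$
Every such pair satisfies (a). We choose $g,g'$ so as to cover all $a<b$ whose first differing digit is digit $t$. For these, the first $t-1$ coordinates of both $x$ and $z$ are set to the common prefix.

Let $g,g'$ be independent, uniformly random affine maps. The values of each at two distinct points are independent and uniform. Fix $\alpha,\beta\in\mathbb F_2^l$, and let $X$ count the pairs $x\subseteq z$ in $\mathbb F_2^q$ with $g(x)=\alpha$ and $g'(z)=\beta$. Its mean is $\mu=3^q4^{-l}\ge1$.

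There are $5^q$ ordered couples of nested pairs with the same lower set, and $5^q$ with the same upper set. Therefore
$$\mathbb E X^2\le\mu+2\cdot5^q8^{-l}+\mu^2.$$
Since $2^l\le3^{q/2}$, we have $5^q8^{-l}\le(5\sqrt3/9)^q\mu^2\le\mu^2$. Thus $\mathbb EX^2\le4\mu^2$, and $\Pr(X>0)\ge1/4$ by the Cauchy–Schwarz inequality.

Take $5l+1$ independent choices of $(g,g')$. The probability that some $(\alpha,\beta)$ is missed by all of them is at most $4^l(3/4)^{5l+1}<1$. So $5l+1$ pairs suffice for this $t$, and at most $5k^2$ suffice in total. ∎

**Lemma 7** *Every affine map $\mathbb F_2^p\to\mathbb F_2^p$ is a composition of $L=4p^2$ maps, each of which changes at most one coordinate of its argument.*

*Proof* Write the linear part as $PEQ$, with $P,Q$ invertible and $E$ diagonal. By Gaussian elimination, each of $P,Q$ is a product of at most $p^2$ maps $x_i\mapsto x_i+x_j$. The map $E$ and the translation take at most $p$ steps each. Fill up with identity maps. ∎

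*Proof (of Theorem 2)* Part 1. We use the theorem of Barvinok (1995) and Pataki (1998): if $m$ linear equations on real symmetric matrices have a positive semidefinite solution, then they have such a solution of rank $r$ with $r(r+1)/2\le m$.

Consider the $3^n$ equations $K(S,T)=v(S)$, $S\subseteq T$. They are satisfied by $\min\{v(S),v(T)\}$, the Gram matrix of the indicators of the intervals $[0,v(S)]$ in $L^2(\mathbb R)$. So they are satisfied by the Gram matrix of vectors $y_S$ spanning at most $\sqrt2\cdot3^{n/2}$ dimensions. With $\eta=y_N$ these form a fit system, and Lemma 1 applies.

Part 2. Let $c$ run over the at most $10p^2$ maps occurring in Lemma 6. Use Lemma 7 to write the map $x\mapsto(c(x),0)\in\mathbb F_2^p$ as $f^c_L\circ\dots\circ f^c_1$. For $0\le s\le L$ define
$$\kappa_{(c,s)}(x)=1+\text{the integer formed by the first $k$ coordinates of }f^c_L\circ\dots\circ f^c_{s+1}(x),$$
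where the composition is the identity for $s=L$. Apply Lemma 5 to these $O(p^4)$ maps. We obtain a monotone game $v$ with $p+O(\log p)$ players. Take any fit system for $v$.

For $0\le a<2^k$ put $Y_a=y((c,L),(a,0))$. By Lemma 5(b) this does not depend on $c$, and by Lemma 5(a), $\|Y_a\|^2=a+1$.

Given $c$ and $x$, put $x^0=x$ and $x^s=f^c_s(x^{s-1})$. Consecutive points differ in at most one coordinate, and $\kappa_{(c,s)}(x^s)=1+c(x)$ for every $s$. Applying Lemma 5(b) along this path gives
$$y((c,0),x)=Y_{c(x)}.\tag{2}$$

Let $a<b$, and take $(c,c')$ and $x\subseteq z$ from Lemma 6(b). By Lemma 6(a), we may apply Lemma 5(c) with $\lambda=(c,0)$ and $\mu=(c',0)$. Together with (2), this gives $\langle Y_a,Y_b\rangle=a+1$.

The Gram matrix of the $Y_a$ is therefore $(1+\min\{a,b\})$, whose determinant is $1$. Hence
$$d(v)\ge2^k\ge3^{p/2}/2.$$
For large $n$ we can take $p=n-O(\log n)$ and add null players to reach exactly $n$. This cannot decrease $d$, since fit systems restrict to the original players. We get $d(v)\ge3^{n/2}/n^C$. The finitely many remaining $n$ are covered by increasing $C$ and taking any non-zero monotone game.

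Finally, the set of games with $d\le m$ is closed. Indeed, their fit systems can be placed in $\mathbb R^m$ with $\eta=y_N$, and they stay bounded when the games converge. So the lower bound holds for all monotone games near $v$. These include a non-empty open set of strictly monotone games, which are regression games by Theorem 1. ∎

The number $d(v)$ also has a meaning within ordinary models. Define the *effective dimension* of $v\in\mathcal G_R^N$ as the least $m$ with the following property: for every $\varepsilon>0$, some ordinary model generates $v$ exactly and has all its fits within distance $\varepsilon$ of one subspace of dimension at most $m$.

**Corollary 1** *The effective dimension of a regression game $v$ equals $d(v)$. For $n\ge2$, its maximum over $\mathcal G_R^N$ lies between $3^{n/2}/n^C$ and $\sqrt2\cdot3^{n/2}$.*

*Proof* Suppose $m$ has the property. Project the fits onto the subspace, embed it in $\mathbb R^m$, and let $\varepsilon\to0$. A limit point, with $\eta=y_N$, is a fit system for $v$. Hence $d(v)\le m$.

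Conversely, take a fit system $(\eta^0,y^0_S)$ in dimension $d(v)$, and the system $(\eta^1,y^1_S)$ of Lemma 4. For $0<\delta<1$, the vectors
$$\sqrt{1-\delta}\,\eta^0\oplus\sqrt\delta\,\eta^1,\qquad\sqrt{1-\delta}\,y^0_S\oplus\sqrt\delta\,y^1_S$$
form a fit system for $v$. The residuals of its closed sets are independent, so by Lemma 3 it comes from an ordinary model. All its fits lie within $\sqrt{\delta v(N)}$ of the first summand. The bounds follow from Theorem 2. ∎

## 4 The number of regressors

We now improve on the rank $2^n$ of Theorem 1 without using interaction terms.

**Theorem 3**

1. *Every strictly monotone game satisfies $D(v)=O(1.95^n)$.*
2. *For every linear order on $\mathcal P(N)$ that extends inclusion, there is an ordinary model of rank $O(1.71^n)$ whose game increases strictly along that order.*

We describe a regressor through its inner products with the residuals, that is, as a function of the coalition.

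**Definition 5** A *span system* consists of vector spaces $G_1,\dots,G_n$ of real functions on $\mathcal P(N)$, such that every member of $G_i$ vanishes at all $T\ni i$. Its *size* is $\sum_i\dim G_i$. We write $G_S=\sum_{i\in S}G_i$.

Split the players as $N=I\cup J$, with $I\cap J=\emptyset$. Throughout this section we write $S=A\cup B$ and $T=A'\cup B'$, where $A,A'\subseteq I$ and $B,B'\subseteq J$. The *slab* of $B'$ is $\{T:T\cap J=B'\}$. We build span systems with three operations, each of which costs at most $n$ per added function.

- **(O1)** Suppose $g$ vanishes at all $T\supseteq A$. Let $\chi_{A,i}(T)$ be $1$ if $i$ is the least element of $A\setminus T$, and $0$ otherwise. Add $\chi_{A,i}g$ to $G_i$ for each $i\in A$. These functions sum to $g$, so $g\in G_A$.
- **(O2)** Suppose $g$ is supported on the slab of $B'$. Add it to $G_i$ for each $i\in J\setminus B'$. Then $g\in G_B$ whenever $B\not\subseteq B'$.
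- **(O3)** Add the indicator of a single coalition $T$ to $G_i$ for each $i\notin T$. It then belongs to $G_S$ whenever $S\not\subseteq T$.

Given a fit system, let $H=\mathrm{Lin}\{e_T:T\subseteq N\}$. This space contains $\eta$ and all $y_S$. For $u\in H$ put $\hat u(T)=\langle u,e_T\rangle$. The map $u\mapsto\hat u$ is injective.

**Lemma 8** *Every monotone game has a fit system and a span system of size $O(n2^{26n/27})$ such that $\hat y_S\in G_S$ for all $S$.*

*Proof* Take the fit system from the proof of Theorem 2, part 1, so that $\dim H\le\sqrt2\cdot3^{n/2}$. Let $s=|J|=\lceil n/6\rceil$ and $k=2^{\lfloor7s/9\rfloor}$.

Call $B'$ *light* if $|B'|\le7s/9$, and *heavy* otherwise. A light set has at most $k$ subsets. There are at most $2^{7s/9}$ heavy sets, because the binary entropy of $2/9$ is less than $7/9$.

Choose vectors $c_B\in\mathbb R^k$, $B\subseteq J$, any $k$ of which are linearly independent. For every $A$ and every light $B'$, choose a linear map
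$$M_{A,B'}:\mathbb R^k\to\mathrm{Lin}\{y_{A\cup B}:B\subseteq B'\}$$
with $M_{A,B'}c_B=y_{A\cup B}$ for all $B\subseteq B'$. For heavy $B'$ put $M_{A,B'}=0$. Define
$$g_{A,c}(T)=\langle M_{A,T\cap J}\,c,\;e_T\rangle\qquad(c\in\mathbb R^k).$$
This function is linear in $c$. It vanishes when $A\subseteq T$, since then $y_{A\cup B}\perp e_T$ for all $B\subseteq T\cap J$.

For each $A$, apply (O1) to a basis of the space of functions $g_{A,c}$. For each light slab, apply (O2) to the restrictions to that slab of the functions $\hat u$, with $u$ running over a basis of $H$. Apply (O3) to every coalition in a heavy slab. The size is at most
$$n\left(2^{n-s}k+2^s\dim H+2^{n-s}2^{7s/9}\right)=O(n2^{26n/27}),$$
since $2^{1/6}\sqrt3<1.945<2^{26/27}$.

For $S=A\cup B$ we have $g_{A,c_B}\in G_A$. It remains to check, slab by slab, that $\hat y_S-g_{A,c_B}\in G_S$.

- On a light slab with $B\subseteq B'$, the difference is zero.
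- On a light slab with $B\not\subseteq B'$, it equals $\hat u$ for $u=y_S-M_{A,B'}c_B$, and (O2) supplies it.
- On a heavy slab it equals $\hat y_S$. This is non-zero only at coalitions $T\not\supseteq S$, and (O3) supplies it. ∎

**Lemma 9** *Suppose a fit system for $v$ and a span system of size $m$ satisfy $\hat y_S\in G_S$ for all $S$. Then $v$ is a limit of regression games with $D\le m$.*

*Proof* Let $\hat H=\{\hat u:u\in H\}$, and let $g_1,\dots,g_q$ be a basis of a complement of $\hat H$ in $\hat H+G_N$. Put $b_T=(g_1(T),\dots,g_q(T))$. For $\varepsilon>0$, the formula
$$\Phi(u,w)(T)=\langle(u,w),(e_T,\varepsilon b_T)\rangle$$
defines an isomorphism from $H\oplus\mathbb R^q$ onto $\hat H+G_N$.

Take the ordinary model with explained variable $(\eta,0)$ and $V_i=\Phi^{-1}(G_i)$. Its rank is at most $m$. In the identity
$$(\eta,0)=(y_S,0)+(e_S,\varepsilon b_S)-(0,\varepsilon b_S),$$
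the first term lies in $V_S$, because $\hat y_S\in G_S$. The second is orthogonal to $V_S$, because the members of $G_S$ vanish at $S$. So the fit of $S$ is within $\varepsilon\|b_S\|$ of $(y_S,0)$. Let $\varepsilon\to0$. ∎

For rankings we need a matrix completion that does not have to be positive semidefinite. Let $\gamma=(1+\sqrt5)/2$.

**Lemma 10** *Let $|I|=l$. There is $K\ge1$, depending only on $l$, with the following property. Any numbers $X(A,A')\in[0,1]$, given for $A\subseteq A'\subseteq I$, extend to a matrix on $\mathcal P(I)\times\mathcal P(I)$ of rank at most $(l+1)^2\gamma^l$, with entries in $[-K,K]$.*

*Proof* Treat each block $|A|=a$, $|A'|=b$ separately, and set it to zero if $a>b$. The sum $\sum_j\binom{l-j}{j}$ is the Fibonacci number $F_{l+1}\le\gamma^l$.

If $a+b\le l$, each column has $k=\binom ba\le\binom{l-a}{a}\le\gamma^l$ prescribed entries. Assign fixed vectors in $\mathbb R^k$ to the rows, any $k$ of them independent. For each column, solve for the vector that has the prescribed inner products with them. This completes the block with rank at most $k$. The completion is a fixed linear function of the data, so its entries are bounded in terms of $l$.

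If $a+b>l$, each row has $\binom{l-a}{l-b}\le\binom{b}{l-b}\le\gamma^l$ prescribed entries, and we exchange the roles of rows and columns. ∎

*Proof (of Theorem 3)* Part 1. Let $m=O(n2^{26n/27})$ be the bound of Lemma 8, and let $\mathcal R$ be the set of regression games with $D\le m$. It is the image of a semialgebraic map, whose arguments are $\eta\in\mathbb R^m$ and $n$ matrices of size $m\times m$ with column spaces $V_i$. So $\mathcal R$ is semialgebraic.

By Lemmata 8 and 9, the closure of $\mathcal R$ is $\mathrm{Mon}^N$. A semialgebraic set has the same dimension as its closure, and a full-dimensional one has interior points (Bochnak et al, 1998, Section 2.8). Let $u$ be an interior point of $\mathcal R$.

Let $v$ be strictly monotone, and choose $\delta>0$ so that $v-\delta u$ is monotone. Choose $w\in\mathcal R$ so close to $v-\delta u$ that $u'=(v-w)/\delta$ lies in $\mathcal R$. Then $v=w+\delta u'$, and $D(v)\le2m$. The claim follows since $2^{26/27}<1.95$.

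Part 2. Let $\rho(S)\in\{0,\dots,2^n-1\}$ be the position of $S$ in the order. Let $l=|I|=\lceil0.77n\rceil$, take $K$ from Lemma 10, and fix $t>K2^{(n+1)/2}$.

For each $B'$, apply Lemma 10 to the data $t^{\rho(A\cup B')-\rho(A'\cup B')}$, $A\subseteq A'$, and call the completion $X_{B'}$. Put
$$q_{B'}(A,A')=t^{\rho(A'\cup B')-\rho(A\cup B')}X_{B'}(A,A').$$
This matrix has the same rank as $X_{B'}$, and it equals $1$ when $A\subseteq A'$. Define $Q(S,T)=q_{B'}(A,A')$ if $B\subseteq B'$, and $Q(S,T)=0$ otherwise. Since $\rho(S)\le\rho(A\cup B')$ for $B\subseteq B'$,
$$|Q(S,T)|\le Kt^{\rho(T)-\rho(S)}.\tag{3}$$
Moreover,
$$1-Q(S,T)=\bigl(1-q_{B'}(A,A')\bigr)+\mathbf 1[B\not\subseteq B']\,q_{B'}(A,A').$$

As a function of $T$, the first term depends on $S$ only through $A$, and it vanishes when $T\supseteq A$. Apply (O1) to it, for each $A$. For each $B'$, apply (O2) to a basis of the row space of $q_{B'}$, viewed as functions on the slab of $B'$. We obtain a span system with $1-Q(S,\cdot)\in G_S$ for all $S$. Its size is
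$$m\le n\left(2^l+2^{n-l}(l+1)^2\gamma^l\right)=O(1.71^n),$$
because $2^{0.77}<1.706$ and $2^{0.23}\gamma^{0.77}<1.70$.

In $\mathbb R\oplus\mathbb R^{\mathcal P(N)}$, let $\eta=(1,0)$ and $w_T=(1,t^{\rho(T)}\mathbf 1_T)$, where $\mathbf 1_T$ is the unit vector indexed by $T$. The map $\Phi(u)(T)=\langle u,w_T\rangle$ is onto the functions on $\mathcal P(N)$ and has a one-dimensional kernel. Put $V_i=\Phi^{-1}(G_i)$. This ordinary model has rank at most $m+1$, and $V_S=\Phi^{-1}(G_S)$ for $S\ne\emptyset$.

The space $V_S$ is orthogonal to $w_S$. For $S\ne\emptyset$ it contains the vector $\bigl(1,(-Q(S,T)t^{-\rho(T)})_T\bigr)$. With (3), these two facts give
$$2^{-1/2}\,t^{-\rho(S)}\le\mathrm{dist}(\eta,V_S)\le K2^{n/2}\,t^{-\rho(S)}.$$
Both inequalities also hold for $S=\emptyset$. By the choice of $t$, the game $v(S)=1-\mathrm{dist}(\eta,V_S)^2$ increases strictly with $\rho(S)$. ∎

Some exponential growth is unavoidable for rankings too: there are doubly exponentially many of them, so the usual count of sign patterns applies (Warren, 1968).

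To sum up, monotonicity and locality are the only restrictions on the table of explained variances when the size of the model is free. With fewer than $3^{n/2}/n^C$ observations there are further restrictions, with or without interaction terms. This threshold is exact up to a polynomial factor when interaction terms are allowed. The statement is asymptotic and concerns the worst case, and we have not tried to make $C$ small. For ordinary models and strictly monotone games we have placed the exponential growth rate between $\sqrt3$ and $1.95$. Its exact value remains open.
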